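# Learning Small Networks of Steep Logistic Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotonic function of one linear or additive score can be learned under any distribution in time polynomial in its steepness [13]. For a sum of several logistic units, the known guarantees are exponential in the steepness. We show that, for a constant number of units in one hidden layer, almost quasi-polynomial time suffices.

Suppose $x$ lies in the unit ball of $\mathbb R^n$, $y\in[0,1]$, and $E[y|x]=u(\sum_{j\le k}a_j\sigma(w_j\cdot x+b_j))$. Here $k$ is fixed, $\|w_j\|\le W$, $\sum|a_j|\le1$, and $u$ is an unknown monotonic $L$-Lipschitz link. The distribution and the noise are otherwise arbitrary. We reach squared error $\epsilon$ in time $\mathrm{poly}(n)\exp\big((\log N)^{2^{O(\log^*N)}}\big)$, where $N=16WL/\epsilon$. The result also covers softmax mixtures of a fixed number of logistic experts and, with almost quasi-polynomial dependence on $n$, generalized additive units.

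The algorithm is correlation boosting over polynomials. The main work is to find a polynomial that correlates with the target under every distribution. We do this by proving that Brownian motion on an analytic disc rarely makes a sum of exponentials cancel.

## 1 Introduction

Logistic regression describes a homogeneous population. If patients belong to a few unobserved groups, each with its own risk factors, then the probability of an outcome is an average of several logistic functions. We study how long it takes to learn such a probability from examples, in the p-concept model [16], with no assumption on the shape of the input distribution.

For one unit the question was settled by Kalai [13], whose running time is polynomial in the size $W$ of the weights. For several units, the standard method replaces $\sigma(t)=1/(1+e^{-t})$ by a polynomial [23, 9, 10]. This is efficient when $W$ is constant, but its cost is exponential in $W$. With boolean attributes and integer weights of polynomial size, it is no better than exhaustive search.

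We treat a more general class. A *softmax mixture* with $K$ terms is a function
$$g(x)=\frac{\sum_{i=1}^K c_i\,e^{z_i(x)}}{\sum_{i=1}^K e^{z_i(x)}},\qquad c_i\in[-1,1].$$
The scores $z_i$ are *linear of weight* $W$ if $\|x\|\le1$ and $z_i(x)=w_i\cdot x+b_i$ with $\|w_i\|\le W$. They are *additive of weight* $W$ if $x\in\mathbb R^n$ and $z_i(x)=\sum_j v_{ij}(x_j)$, where for each $i$ the total variations of the $v_{ij}$ sum to at most $W$. Biases are unrestricted.

A network $\sum_{j\le k}a_j\sigma(z_j)$ with $\sum|a_j|\le1$ is a softmax mixture with $2^k$ terms and weight $kW$. It has one term for each set $S$ of units, with score $\sum_{j\in S}z_j$ and value $\sum_{j\in S}a_j$. The same expansion applies to soft decision trees and to logistic experts with a softmax gate.

**Theorem 1.** *Fix $K$. Suppose $y\in[0,1]$ and $f(x)=E[y|x]=u(g(x))$, where $g$ is a softmax mixture with $K$ terms and weight $W\ge1$, and $u:[-1,1]\to[0,1]$ is monotonic and $L$-Lipschitz, $L\ge1$. For $\epsilon\in(0,1)$ let*
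$$N=16WL/\epsilon,\qquad M=(\log N)^{2^{C\log^*N}},$$
*where $C$ depends only on $K$. Given $K,W,L$ and random examples, one can find $h$ with $E[(h(x)-f(x))^2]\le\epsilon$, with probability $1-\delta$,*

1. *in time $e^M\,\mathrm{poly}(n,\log(1/\delta))$, if the scores are linear;*
2. *in time $(2n)^M\,\mathrm{poly}(\log(1/\delta))$, if the scores are additive.*

Here $\log^*$ is the iterated logarithm. Thus $M=N^{o(1)}$, and the bound misses being quasi-polynomial only by the factor $2^{C\log^*N}$ in the exponent of $\log N$. Time is counted in arithmetic operations.

Two units and a link already compute an intersection of two halfspaces with margin $\Theta(1/W)$. Even for this noiseless special case, the best bound we know of is quasi-polynomial [17].

### 1.1 Correlating with a sum of exponentials

Correlation boosting needs, for each value $c$, a simple function $P$ that has the sign of $f-c$. For a softmax mixture, this is the sign of a sum of exponentials. For a nonzero $a\in\mathbb R^K$, write
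$$G_a(z)=\frac{\sum_i a_ie^{z_i}}{\sum_i|a_i|e^{z_i}}\in[-1,1].$$

**Theorem 2.** *Fix $K$. For every $a^*\in\{-1,1\}^K$ and $N\ge16$ there is a polynomial $P$ of degree at most $M=(\log N)^{2^{C\log^*N}}$, with $C$ depending only on $K$, such that on all of $[-N,N]^K$,*
$$|P|\le e^M\qquad\text{and}\qquad G_{a^*}\,P\ \ge\ |G_{a^*}|-1/N.$$

It is tempting to approximate $G_{a^*}$ to within $\eta$ by a rational function and use the numerator. This has the right sign where $|G_{a^*}|>\eta$. But the numerator can be far larger than $1/\eta$, so its mistakes near the zero set can cancel all of its correlation. Decreasing $\eta$ does not help. Without noise one could discard the examples near the zero set, but noisy labels do not identify them.

We instead multiply by high powers of a *localizer*, a polynomial that is small near the zero set and large away from a few known surfaces. For an algebraic surface, the defining equation would serve. Our surfaces are transcendental, and Taylor approximations to them grow too quickly across the box. By duality, a localizer exists if Brownian motion on an analytic disc is unlikely to come very close to the surface. Section 6 proves this.

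## 2 Related work

Kalai [13] introduced correlation boosting and applied it to monotonic functions of a linear or additive score. He later extended it to functions whose level sets are nested halfspaces [14]. The Isotron and its successors [15, 12] also treat a single score. The boosting step in Section 4 is not new. It is Kalai's idea in the residual form used for multicalibration [11, 8].

Shalev-Shwartz, Shamir and Sridharan [23] learn one logistic unit agnostically in time $\exp(O(W\log(W/\epsilon)))$ with a kernel. Goel, Kanade, Klivans and Thaler [9] and Goel and Klivans [10] extend the kernel method to sums of units, the latter with a known monotonic output link. They allow many units and take polynomial time for $W=1$. We know of no earlier bound for our class that is subexponential in $W$ for general inputs and noise. Much more is known for ReLU networks on Gaussian inputs; see, for example, [3, 6].

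Newman's rational approximation [19] underlies the closure of PP under intersection [2], the quasi-polynomial algorithm of Klivans and Servedio for functions of halfspaces with a margin [17], and Telgarsky's approximation of networks [24]. We use it in Lemma 3. Diakonikolas, Ma, Ren and Tzamos [7] show that correlational statistical queries need quasi-polynomial complexity for two halfspaces with a margin.

The degenerations in Section 5.1 are the initial spaces of tropical geometry [1]. Demailly [5] showed how to turn plurisubharmonic functions into holomorphic ones with the extension theorem of [20], and we follow him. Section 6 is in the tradition of Davis's Brownian proof of Picard's theorem [4]. Its simplest case reflects the theorem of Lyons and McKean [18] that Brownian motion on the curve $e^{z_1}+e^{z_2}=1$ is transient.

## 3 Definitions

The letters $C$ and $c$ denote large and small positive constants that depend only on $K$, except where $c$ is a value of $f$. We may assume that $N$ exceeds any such constant. The *box* is $[-N,N]^K$.

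A quantity is *moderate* if it is at most $(\log N)^{2^{C\log^*N}}$. Sums and products of a constant number of moderate quantities are moderate. A polynomial is *tame* if its degree is moderate and its absolute value on the box is at most $e^{\text{moderate}}$. A number $\eta\in(0,1]$ is *admissible* if $\log(1/\eta)$ is moderate.

Fix a real vector $b$. For a nonempty subset $T$ of its support and $z\in\mathbb C^K$, let $m_T$ be the mean of $(z_i)_{i\in T}$, and put
$$\rho_T(z)=\Big(\sum_{i\in T}|z_i-m_T|^2\Big)^{1/2},\qquad \phi_T(z)=\sum_{i\in T}b_ie^{z_i-m_T},\qquad \pi_T(z)=-\log|\phi_T(z)|.$$
We call $\rho_T$ the *spread* and $\pi_T$ the *precision*. A set $S$ *cancels at scale* $s$ if it has a partition, possibly with one block, in which every block $T$ satisfies
$$\rho_T\le e^s\le\pi_T.$$
Let $\Gamma_S(z)$ be the set of such scales. Let $\Gamma'_S(z)$ be the set of scales given by partitions with at least two blocks.

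An *analytic disc* is a holomorphic map $\gamma$ from a neighborhood of the closed unit disc into $\mathbb C^K$. A *walk* is a process $Z_t=\gamma(\beta_t)$, where $\beta_t$ is planar Brownian motion, started anywhere in the disc and stopped at the unit circle. By the strong Markov property, a walk restarted at a stopping time is again a walk. Plurisubharmonic (psh) functions give submartingales along walks.

We use three published results. In the first two, $\Omega\subset\mathbb C^K$ is the open polydisc of radius $4N$ about the origin.

* **Disc envelopes** [21]. Let $U\subset\Omega$ be open. Let $-\omega(p)$ be the supremum, over analytic discs in $\Omega$ with $\gamma(0)=p$, of the fraction of the unit circle mapped into $U$. Then $\omega$ is psh.
* **Extension from a point** [20, 5]. If $\varphi$ is psh on $\Omega$ and $\varphi(p)$ is finite, there is a holomorphic $F$ on $\Omega$ with $F(p)=1$ and $\int_\Omega|F|^2e^{-\varphi}\le CN^{2K}e^{-\varphi(p)}$.
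* **Circuits** [22]. A *circuit* of a subspace $R\subseteq\mathbb R^K$ is a nonzero vector of $R$ with minimal support. There are finitely many up to scaling. Every $a\in R$ is a sum of circuits with no cancellation in any coordinate.

## 4 Boosting correlated polynomials

Let $\mathcal H$ be a class of functions into $[-1,1]$, closed under negation. A function has *weight* $B$ if it is $B$ times a mixture of members of $\mathcal H$. Given $B\ge 1$ and $\epsilon$, cut $[0,1]$ into $\nu=\lceil(B+1)/\epsilon\rceil$ equal bins, and let $\tau=\epsilon/(4B\nu)$. Starting from $h=0$, repeat:

1. Draw a fresh sample that estimates $E[(y-h(x))\,I(h(x)\in A)\,q(x)]$ to within $\tau$, for all bins $A$ and all $q\in\mathcal H$.
2. Find $A$ and $q$ with the largest estimate. If it is below $3\tau$, output $h$.
3. Add $\tau I(h\in A)\,q$ to $h$, and clip to $[0,1]$.

**Lemma 1.** *Suppose that for each $c\in[0,1]$ there is a $P_c$ of weight $B$ with $(f-c)P_c\ge|f-c|-\epsilon$ everywhere. If the estimates are accurate, the algorithm makes at most $1/\tau^2$ updates, and its output satisfies $E|f-h|\le3\epsilon$.*

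*Proof.* An update has true correlation at least $2\tau$, so it lowers $E[(f-h)^2]$ by at least $4\tau^2-\tau^2$. This bounds the number of updates.

At the end, every true correlation is at most $4\tau$. Choose a value $c$ in each bin. Where $h$ lies in that bin,
$$|f-h|\le (f-h)P_c+\epsilon+(B+1)/\nu .$$
Taking expectations and summing over the bins gives $E|f-h|\le4\tau B\nu+2\epsilon=3\epsilon$. □

We use two classes. For linear scores, let $\tilde x=(x,1)/\sqrt2$, and let $\mathcal H$ consist of the functions $\langle v,\tilde x^{\otimes d}\rangle$ with $\|v\|\le1$. Step 1 then estimates $\nu$ means of bounded vectors in a Hilbert space. With failure probability $\delta'$, this takes $O(\tau^{-2}\log(\nu/\delta'))$ examples. The best $v$ for each bin is the normalized empirical mean. All computations use only the kernel $(\tilde x\cdot\tilde x')^d$.

For additive scores, let $\mathcal H$ consist of the conjunctions of at most $d$ single-attribute thresholds, and their negatives. By the usual VC bound, $s=\mathrm{poly}(d,\log n,1/\tau,\log(1/\delta'))$ examples suffice. Step 2 is a search through $(O(ns))^d$ conjunctions.

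## 5 Existence of a correlated polynomial

Fix $a^*\in\{-1,1\}^K$ and write $G=G_{a^*}$. We build the polynomial of Theorem 2 one surface at a time. Lemma 2 orders the surfaces. Lemma 3 gives a polynomial with the right sign on one of them. Lemma 5 keeps that polynomial from disturbing the surfaces already treated.

### 5.1 The surfaces

For a subspace $R\subseteq\mathbb R^K$, let
$$d_R(z)=\sup_{a\in R\setminus\{0\}}|G_a(z)|,$$
with $d_{\{0\}}=0$. This measures how far the vector $(e^{z_i})$ is from satisfying the linear relations in $R$. By the decomposition into circuits, the supremum is attained at a circuit.

Given an ordered partition $T_1,\dots,T_r$ of the coordinates, the corresponding *degeneration* of $R$ is
$$\tilde R=\bigoplus_{j=1}^r\ \{a|_{T_j}\ :\ a\in R,\ a=0\text{ on }T_1\cup\dots\cup T_{j-1}\}.$$
It has the same dimension as $R$. It consists of the relations that remain when each block of scores is much larger than the next. Also let $R^+=R+\mathrm{span}(a^*)$.

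**Lemma 2.** *There is a finite list of subspaces $R_1,\dots,R_\kappa=\{0\}$, depending only on $a^*$, such that $R_i^+$ and all degenerations of $R_i$ occur among $R_1,\dots,R_i$.*

*Proof.* Say that a set $T$ of coordinates splits $R$ if $a|_T\in R$ for every $a\in R$. Every set that splits $R$ also splits $\tilde R$, and so does every block $T_j$. If all the blocks split $R$, then $\tilde R=R$.

So whenever either operation changes $R$, it increases the pair (dimension, number of splitting sets) lexicographically. The pair takes finitely many values, and each subspace has finitely many degenerations. Hence only finitely many subspaces are reachable from $\{0\}$. List them in decreasing order of the pair. □

**Lemma 3.** *Let $R$ be on the list and let $\eta$ be admissible. There is a tame polynomial $Q$ with $\mathrm{sign}(G)\,Q\ge1$ at every point of the box where*
$$d_R\le\eta/C,\qquad d_{R^+}>\eta,\qquad |G|>d_R .$$

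*Proof.* If $a^*\in R$, there is no such point. Otherwise, let $\mathcal B$ be the set of circuits of $R^+$ outside $R$, each scaled to have the form $b=a^*+a$ with $a\in R$. Write $a\cdot e^z=\sum a_ie^{z_i}$ and $\|a\|_z=\sum|a_i|e^{z_i}$.

We claim that every $b\in\mathcal B$ with $|G_b|>d_R$ has $\mathrm{sign}(G_b)=\mathrm{sign}(G)$. If the signs differed, then
$$|b\cdot e^z|+|a^*\cdot e^z|=|a\cdot e^z|\le d_R\big(\|b\|_z+\|a^*\|_z\big),$$
which is impossible when both $|G_b|$ and $|G|$ exceed $d_R$.

Since $d_{R^+}>\eta>d_R$, some $b\in\mathcal B$ has $|G_b|>\eta$. Taking $C\ge2|\mathcal B|$ gives
$$\mathrm{sign}(G)\sum_{b\in\mathcal B}G_b\ge\eta/2.$$
By Appendix A, there are tame polynomials $p$ and $q$, with $q\ge1$ on the box, such that $p/q$ is within $\eta/4$ of $\sum_b G_b$. Take $Q=4p/\eta$. □

### 5.2 Localizers

The next lemma is proved in Section 6. We apply it only to the circuits of the subspaces on the list, each with a fixed scaling, so its constants depend only on $K$.

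**Lemma 4.** *Fix a real vector $b$ with support $S$. There are constants $\alpha_0,\ell_0,C$ such that the following holds for all $\alpha\ge\alpha_0$, $\ell\ge\ell_0$ and $H\ge0$. If a walk has $\Gamma_S(Z_0)\cap[\alpha,\alpha+\ell]=\emptyset$, then the probability that it reaches*
$$\{\rho_S\le e^\alpha,\ \pi_S\ge e^{\alpha+\ell}\}$$
*before $\log\rho_S$ exceeds $\alpha+\ell+H$ is at most $(H+1)\exp(-\ell/2^{C\log^*\ell})$.*

Let $D_i=\min_{j\le i}d_{R_j}$, with $D_0=\infty$.

**Lemma 5.** *For every $i$ and every admissible $\eta$, there are an admissible $\eta'\le\eta$ and a tame polynomial $\Lambda\ge0$ such that, on the box, $\Lambda\ge1$ where $D_i\ge\eta$, and $\Lambda\le1/2$ where $D_i\le\eta'$.*

*Proof.* For $i=0$ take $\Lambda=1$ and $\eta'=\eta$. Otherwise let
$$t_0=\log(C/\eta),\qquad t_{j+1}=At_j,\qquad \eta'=e^{-t_K},$$
where $A$ is a large moderate number chosen below. Fix a point $p$ of the box with $D_i(p)\ge\eta$. Let $U\subset\Omega$ be the union of the open sets
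$$\{\rho_S<2K^2t_j,\ \pi_S>t_{j+1}/2\}. \tag{1}$$
Here $0\le j<K$, the vector $b$ ranges over those circuits of $R_1,\dots,R_i$ that have $|G_b(p)|\ge\eta$, and $S$ is the support of $b$.

*First, $U$ contains the complex ball of radius $\eta'$ about every point $z$ of the box with $D_i(z)\le\eta'$.* Choose $R$ among $R_1,\dots,R_i$ with $d_R(z)\le\eta'$. Sort the coordinates of $z$ in decreasing order. For some $j<K$, none of the $K-1$ consecutive gaps lies in $(t_j,t_{j+1}]$. Cutting at the larger gaps gives an ordered partition whose blocks have diameter at most $Kt_j$.

The corresponding degeneration $\tilde R$ is among $R_1,\dots,R_i$, so it has a circuit $b$ with $|G_b(p)|\ge\eta$. This circuit is supported in one block. It is the restriction to that block of some $a\in R$ that vanishes on the earlier blocks. Only finitely many such $a$ are ever needed, so
$$|b\cdot e^z|\le d_R(z)\|a\|_z+\|a-b\|_z\le Ce^{-t_{j+1}}\max_{k\in S}e^{z_k}.$$
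Thus $|\phi_S(z)|\le Ce^{Kt_j-t_{j+1}}$. The gradient of $\phi_S$ on the ball is at most $Ce^{Kt_j}$. Hence the whole ball lies in the set (1).

*Second, a walk in $\Omega$ from $p$ reaches $U$ with probability at most $1/2$.* If $S$ cancels at scale $s$ at the real point $p$, then summing over the blocks gives $|G_b(p)|\le C\exp(-e^s)$. So, for the circuits in (1), $\Gamma_S(p)$ has no point in $[\log t_0,\infty)$.

Apply Lemma 4 with $e^\alpha=2K^2t_j$, $e^\ell=A/(4K^2)$ and $H=\log(CN)$. A walk in $\Omega$ never exceeds this ceiling. There are only a constant number of sets (1), so it suffices to take $\ell=2^{C\log^*N}\log\log N$. Then $A$ is moderate and $\eta'$ is admissible.

*Third, we pass to a polynomial.* The exit point of Brownian motion from the center of the disc is uniform on the circle. So the envelope $\omega$ of Section 3 satisfies $\omega(p)\ge-1/2$. Also $\omega\le0$ everywhere and $\omega=-1$ on $U$. The extension theorem with $\varphi=2\mu\omega$ gives a holomorphic $F$ with $F(p)=1$ and
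$$\int_\Omega|F|^2\le CN^{2K}e^{\mu},\qquad \int_U|F|^2\le CN^{2K}e^{-\mu}.$$
By the mean value inequality, $|F|^2\le Ce^\mu$ on the polydisc of radius $2N$. At the points of the box with $D_i\le\eta'$, it gives $|F|^2\le C(N/\eta')^{2K}e^{-\mu}$. A moderate $\mu$ makes this last bound at most $1/100$.

The Taylor polynomial of $F$ of degree $O(\mu)$ is within $1/10$ of $F$ on the box. Let $F_p$ be its real part. Then $F_p$ is tame, $F_p(p)\ge0.9$, and $|F_p|\le0.2$ where $D_i\le\eta'$.

By Markov's inequality for polynomials, the gradients of all the $F_p$ on the box are at most $e^{\text{moderate}}$. Cut the box into $e^{\text{moderate}}$ cubes on each of which every $F_p$ varies by at most $0.1$. From each cube that meets $\{D_i\ge\eta\}$, choose a point $p$ of that set. Then $\Lambda=\sum_p(F_p/0.8)^{2k}$, for a large enough moderate $k$, has the stated properties. □

### 5.3 The implications for learning

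*Proof (of Theorem 2).* Let $\epsilon_0=1/(\kappa N)$. We construct tame polynomials $P_i$ and admissible numbers $\eta_i$ such that
$$GP_i\ge|G|-i\epsilon_0\quad\text{at all points of the box with } D_i\le\eta_i. \tag{2}$$
Start with $P_0=0$ and $\eta_0=1$. Since $D_\kappa=0$, the polynomial $P_\kappa$ proves the theorem.

Given $P_{i-1}$, let $B$ bound it on the box. Lemma 5, applied to $D_{i-1}$ and $\eta_{i-1}$, gives $\Lambda$ and $\eta'$. Lemma 3, applied to $R_i$ and $\eta'$, gives $Q$. Put
$$P_i=P_{i-1}+(B+1)\Lambda^kQ,$$
where $k$ is moderate and $(B+1)2^{-k}\max|Q|\le\epsilon_0$. Only now choose
$$\eta_i=\min\Big(\frac{\eta'}{C},\ \frac{\epsilon_0}{1+\max|P_i|}\Big).$$

Consider a point with $D_i\le\eta_i$. If $D_{i-1}\le\eta'$, then (2) holds for $i-1$, and the new term has absolute value at most $\epsilon_0$. If $|G|\le\eta_i$, then (2) follows from the choice of $\eta_i$.

In the remaining case, $D_{i-1}>\eta'$ and $d_{R_i}\le\eta_i<|G|$. The last inequality shows that $a^*\notin R_i$. So $R_i^+$ comes strictly earlier on the list, and $d_{R_i^+}>\eta'$. Lemma 3 now gives
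$$GP_i\ge GP_{i-1}+(B+1)\Lambda^k|G|.$$
If $D_{i-1}\le\eta_{i-1}$, use (2) for $i-1$. Otherwise $\Lambda\ge1$, and the right side is at least $|G|$. □

*Proof (of Theorem 1).* By negating the $c_i$ if necessary, assume that $u$ is nondecreasing. Increase $N$ by a large constant factor. We verify the hypothesis of Lemma 1.

If $c$ is outside the range of $u$, take $P_c=\pm1$. Otherwise choose $t$ with $u(t)=c$. If every $c_i$ equals $t$, take $P_c=0$. If not, ignore the terms with $c_i=t$, and for the others put
$$a_i^*=\mathrm{sign}(c_i-t),\qquad z_i'=z_i+\log|c_i-t|.$$
Then $f(x)-c=\lambda(x)\,G_{a^*}(z'(x))$ for some $\lambda(x)\in[0,2L]$.

Each $z_i'$ is a constant plus a function bounded by $W$. In the additive case, that function is $W$ times a mixture of signed thresholds, as in [13, Lemma 4]. Shift all the scores so that the largest constant is $0$, and drop those whose constant is below $-N/2$. This changes $G_{a^*}$ by at most $2Ke^{2W-N/2}\le e^{-N/8}$.

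The remaining scores lie in the box. Let $P_c$ be the polynomial of Theorem 2 evaluated at them. Since $|P_c|\le\exp(N^{o(1)})$, the dropped terms cost at most a further $1/N$. Therefore
$$(f-c)P_c\ge|f-c|-4L/N\ge|f-c|-\epsilon/6 .$$

Let $d$ be the degree bound in Theorem 2. As a polynomial in the variables $z_i'/N$, the function $P_c$ has coefficients whose absolute values sum to at most $C^d$ times its maximum on the box. In the linear case, each monomial equals $\langle v,\tilde x^{\otimes d}\rangle$ for some $\|v\|\le2^{d/2}$. In the additive case, each monomial is a mixture of signed conjunctions of at most $d$ thresholds. So $P_c$ has weight $e^{\text{moderate}}$ in both cases.

Lemma 1 now gives squared error at most $\epsilon/2$ with probability $2/3$, within the stated time. Repeat $O(\log(1/\delta))$ times, and keep the hypothesis with the least squared loss on a fresh sample. □

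## 6 Cancellation is hard to create

We now prove Lemma 4. Constants in this section may depend on $b$.

The idea is as follows. Precision is a supermartingale, and it is bounded below in terms of the spread. So a walk is unlikely to gain high precision while its spread is small. It could instead gain precision at a large spread and then contract. We show that the spread then drifts outward, unless the sum splits into smaller sums that cancel separately. Those are handled by induction.

We use three simple facts.

* If $T\subseteq S$, then $\rho_T\le\rho_S$. Also $\pi_T\ge-\rho_T-C$.
* The functions $\log\rho_T$ and $-\pi_T$ are psh.
* $\Gamma_S(z)$ is a union of at most $J$ closed intervals, one for each partition, where $J$ is a constant. Their endpoints move continuously with $z$, as extended real numbers.

Let $p_m(\ell,H)$ be the supremum of the probability in Lemma 4, over all $\alpha\ge\alpha_0$, all subsets $S$ of the support with $|S|\le m$, and all walks satisfying its hypothesis. It is nonincreasing in $\ell$ and nondecreasing in $H$. For large $\alpha_0$ we have $p_1=0$.

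Below, $|S|\le m$, $I=[\alpha,\alpha+\ell]$ and $X_t=\log\rho_S(Z_t)$. The walk is stopped when $X$ exceeds $\alpha+\ell+H$. It *succeeds* if it reaches the set in Lemma 4.

**Lemma 6.** *Suppose $\Gamma_S(Z_0)\cap I=\emptyset$ and $1\le k\le\ell$. The probability that $\Gamma_S(Z_t)$ ever contains a subinterval of $I$ of length $k$ is at most $C\ell\,p_m(k/C,H+\ell)$. For $\Gamma_S'$, the same bound holds with $p_{m-1}$.*

*Proof.* Cut $I$ into $\lceil2J\ell/k\rceil$ equal pieces. On the event in question, the interval of a single partition contains one of the pieces. Fix that partition and that piece.

The sets $\Gamma_T(Z_0)$, for the blocks $T$, have at most $2JK$ endpoints in all. So the piece contains a closed interval $I'$ of length $k/C$ with none of these endpoints. Not every $\Gamma_T(Z_0)$ contains $I'$, since $\Gamma_S(Z_0)$ would then contain it too. Hence some $\Gamma_T(Z_0)$ is disjoint from $I'$.

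The walk must succeed for this block $T$ and the interval $I'$. This has probability at most $p_{|T|}(k/C,H+\ell)$. Sum over the pieces and partitions. For $\Gamma'_S$, every block has at most $m-1$ elements. □

### 6.1 Outward drift

**Lemma 7.** *Let $\Delta\ge C$, and suppose a walk starts with $X_0=s\ge\alpha_0$ and $[s,s+\Delta/2]\not\subseteq\Gamma'_S(Z_0)$. Let $\tau$ be a stopping time up to which $|X-s|\le\Delta$ and $\pi_S\ge2e^{s+\Delta}$. Then*
$$E[X_\tau-s]+P\big[\,|X_\tau-s|<\Delta\,\big]\ \ge\ c,$$
*where $c$ does not depend on $\Delta$.*

*Proof.* Both terms are nonnegative. We suppose that both are small and derive $[s,s+\Delta/2]\subseteq\Gamma_S'(Z_0)$. Keep only the coordinates in $S$ and subtract their mean, so that $\rho_S=\|Z\|$. Let $v=Z_0/\|Z_0\|$ and $r=e^{s+\Delta}$.

Let $v_1$ be a coordinate of largest modulus. For a small constant $\xi$, put $\theta_0=1$ and $\theta_{j+1}=\xi\theta_j^2$. For some $\theta\in\{\theta_0,\dots,\theta_{K-1}\}$, no distance $|v_i-v_1|$ lies in $(\xi\theta^2,\theta]$. Let
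$$T=\{i:|v_i-v_1|\le\xi\theta^2\}.$$
Since $v$ is a unit vector with sum zero, $T\ne S$. For $i\notin T$, the inequality $|v_i|\le|v_1|$ gives
$$\mathrm{Re}\big(\overline{v_1}(v_1-v_i)\big)\ge|v_1-v_i|^2/2\ge\theta^2/2. \tag{3}$$

Write $Z=\zeta v+Z^\perp$, with $Z^\perp$ orthogonal to $v$. Let $\tau'$ be the earlier of $\tau$ and the first time that $\|Z^\perp\|=\xi\theta^2|\zeta|$. Up to $\tau'$, the process $\log|\zeta|$ is a bounded martingale. Hence
$$E\Big[\tfrac12\log\big(1+\|Z^\perp_{\tau'}\|^2/|\zeta_{\tau'}|^2\big)\Big]=E[X_{\tau'}-s]\le E[X_\tau-s].$$
It follows that $P[\tau'<\tau]\le C\,E[X_\tau-s]$. So, with probability as close to $1$ as we like, $\zeta$ leaves the annulus $e^{s-\Delta}<|\zeta|<r/2$ by time $\tau'$.

The process $\zeta$ is a time change of a planar Brownian motion started at $e^s$. Consider the segment of the ray through $\overline{v_1}$ on which $r/8\le|\zeta|\le r/4$. Brownian motion hits this segment before leaving the annulus with probability at least an absolute constant $c_1$. Indeed, it reaches modulus $r/6$ with probability at least $1/2$, and from there it has a constant chance of hitting the segment. Thus $\zeta$ hits the segment by time $\tau'$ with probability at least $c_1/2$.

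At that moment, (3) gives, for every $i\notin T$,
$$\mathrm{Re}(m_T-Z_i)\ge(\theta^2/2-3\xi\theta^2)|\zeta|\ge\theta^2r/32.$$
We also have
$$\phi_T=e^{-m_T}\phi_S-\sum_{i\notin T}b_ie^{Z_i-m_T},$$
and the first term has modulus at most $e^{r-2r}$. So $\pi_T\ge\theta^2r/40$ at that moment, provided $\alpha_0$ is large.

Up to $\tau'$ we have $\rho_T\le2\sqrt K\xi\theta^2r$. Hence $\pi_T+3\sqrt K\xi\theta^2r$, stopped at $\tau'$, is a nonnegative supermartingale. With $\xi=c_1/(1000\sqrt K)$, optional stopping gives
$$\pi_T(Z_0)\ge\frac{c_1}{2}\cdot\frac{\theta^2r}{40}-3\sqrt K\xi\theta^2r\ge\frac{c_1\theta^2r}{200}.$$
(This is trivial if $\pi_T(Z_0)=\infty$.)

The sum over $S\setminus T$ is the difference of the sums over $S$ and $T$. So at time $0$,
$$\pi_{S\setminus T}\ge\min(\pi_S,\pi_T)-2e^s-1.$$
For large $\Delta$, both $T$ and $S\setminus T$ therefore have precision at least $e^{s+\Delta/2}$. Both have spread at most $e^s$, as required. □

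We will divide a walk into *attempts at level* $\lambda$. The first attempt begins as soon as $X\le\lambda$. An attempt ends when $X$ reaches $\lambda+1$, and the next begins when $X$ returns to $\lambda$. If the walk is stopped at height $\lambda+H'$, Doob's upcrossing inequality bounds the expected number of attempts by $H'+1$.

**Lemma 8.** *For all large $\ell$ and all $H\ge 0$, we have $p_K(\ell,H)\le(H+1)\exp(-\ell^{c})$.*

*Proof.* Let $\Delta=\ell^{1/3}$. By Lemma 6, except with probability $C\ell\,p_{m-1}(\Delta/C,H+\ell)$, the set $\Gamma_S'$ never contains a subinterval of $I$ of length $\Delta/2$. Consider an attempt at level $\lambda=\alpha+\ell/2$.

Suppose that $\pi_S\le e^{\alpha+3\ell/4}$ at some time in the attempt. During the attempt, $\pi_S+e^{\lambda+1}+C$ is a nonnegative supermartingale. So the conditional probability of succeeding later in this attempt is at most $3e^{-\ell/4}$. This case includes an attempt that begins at time $0$, because $\lambda\notin\Gamma_S(Z_0)$.

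Otherwise, the attempt begins at $X=\lambda$ and must descend to $\alpha$ with $\pi_S>e^{\alpha+3\ell/4}$ throughout. Divide it into steps, each ending when $X$ has moved by $\Delta$. Kill the process if the attempt or the walk ends, if $\pi_S$ falls to $e^{\alpha+3\ell/4}$, or if $\Gamma'_S$ contains a subinterval of $I$ of length $\Delta/2$. Lemma 7 applies to every step that begins alive at a level $s\ge\alpha$.

For one step, let $\delta_1$ be the expected change in $X$, and let $\delta_2$ be the probability that the step is not completed. Let $q_+$ and $q_-$ be the probabilities that it is completed upward and downward. Then
$$\delta_1+\delta_2\ge c,\qquad q_+-q_-\ge\delta_1/\Delta-\delta_2.$$
With $t=c/\Delta$, it follows that
$$q_-e^t+q_+e^{-t}\le1-\delta_2+t^2-t(\delta_1/\Delta-\delta_2)\le1+t^2-t(\delta_1+\delta_2)/\Delta\le1.$$
So $e^{-cX/\Delta^2}$, set to zero on killing, is a supermartingale over these steps. The probability of beginning a step alive below $\alpha+\Delta$ is at most $\exp(-c(\ell/2-\Delta)/\Delta^2)$.

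Summing over the attempts gives
$$p_m(\ell,H)\le(H+\ell+1)\exp(-c\ell^{1/3})+C\ell\,p_{m-1}(\ell^{1/3}/C,H+\ell).$$
Induction on $m$ completes the proof. □

### 6.2 Amplification

The decay in Lemma 8 improves itself, because a long interval of scales must be acquired a few short pieces at a time.

**Lemma 9.** *For large $\ell$ and $1\le k\le\ell/C$,*
$$p_m(\ell,H)\le(H+1)\big(C\ell\,p_m(k/C,3\ell)\big)^{\ell/(Ck)}+C\ell\,p_{m-1}(\ell/C,H+\ell).$$

*Proof.* By Lemma 6, the second term bounds the probability that $\Gamma'_S$ ever contains a subinterval of $I$ of length $\ell/(4J)$. Consider an attempt at level $\alpha+\ell$ that begins before this has happened. When it begins, $\Gamma_S$ covers at most a quarter of $I$. This holds by hypothesis at time $0$. At a later start, the one-block partition covers no scale below $\alpha+\ell$.

Cut $I$ into $w=\lfloor\ell/k\rfloor$ equal closed pieces. Call a piece *full* if it is contained in $\Gamma_S$, *empty* if it is disjoint from $\Gamma_S$, and *partial* otherwise. A partial piece contains an endpoint, so at most $4J$ pieces are partial at any time. At most $w/4$ pieces are full when the attempt begins. All are full if it succeeds.

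Divide the attempt into stages. A stage is completed when some piece that was empty at its start becomes full. By continuity, the pieces that do so at that instant were partial just before it. So the number of full pieces grows by at most $8J$ in a stage, and success requires at least $w/C$ completed stages.

Apply Lemma 6 to each piece that is empty at the start of a stage. Given the past, the stage is completed within the attempt with probability at most $C\ell\,p_m(k/C,3\ell)$. Finally, the expected number of attempts is at most $H+1$. □

*Proof (of Lemma 4).* Define $\psi_m$ by
$$e^{-\psi_m(\ell)}=\sup_{H\ge0}\frac{p_m(\ell,H)}{H+1}.$$
Then $\psi_1=\infty$, and Lemma 8 gives $\psi_m(\ell)\ge\ell^c$ for $\ell\ge\ell_0$.

Let $\ell'=(\log\ell)^{2/c}$, so that $\psi_m(\ell')\ge\log^2\ell$ for large $\ell$. Apply Lemma 9 with $k=C\ell'$. Each factor that is polynomial in $\ell$ can be absorbed by halving the exponent beside it. Thus, for $\ell$ above a constant $\ell_1$,
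$$\frac{\psi_m(\ell)}{\ell}\ge\frac1C\min\Big(\frac{\psi_m(\ell')}{\ell'},\ \frac{\psi_{m-1}(\ell/C)}{\ell/C}\Big).$$
Take $\ell_1$ large enough that both new arguments are at least $\ell_0$.

Each use of this inequality either lowers $m$ or replaces $\ell$ by a power of its logarithm. After $K+O(\log^*\ell)$ uses, we reach $m=1$ or an argument in $[\ell_0,\ell_1]$. There the ratio is at least $1/\ell_1$. Hence $\psi_K(\ell)\ge\ell/2^{C\log^*\ell}$. □

## 7 Conclusions

For a constant number of logistic units in one hidden layer, followed by a monotonic Lipschitz link, the cost of learning is not exponential in the weights. Correlation boosting takes almost quasi-polynomial time for every distribution on the unit ball and every bounded zero-mean noise. All of the complex analysis is confined to the proof; the algorithm for linear scores needs only a polynomial kernel.

The bound falls short of being quasi-polynomial. The only source of the $\log^*$ term is Lemma 4, and a bound of $(H+1)e^{-c\ell}$ there would remove it. The dependence on $K$ is very large, since each surface in Lemma 2 can raise the degree to a power. A polynomial-time algorithm would also learn intersections of two halfspaces with a margin.

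The proof does not cover two hidden layers of steep units. Their level sets involve exponentials of ratios of exponentials, and we do not know a finite family of surfaces that plays the role of Lemma 2.

## A Rational approximation

Call $p/q$ a *tame quotient* if $p$ and $q$ are tame and $q\ge1$ on the box. We show that, for a fixed vector $b$ and an admissible $\eta$, some tame quotient is within $\eta$ of $G_b$ on the box.

By clearing denominators, tame quotients are closed under a constant number of the following operations: addition, multiplication, substitution into a univariate polynomial with moderate degree and coefficients of size at most $e^{\text{moderate}}$, and division by a tame quotient that is at least $e^{-\text{moderate}}$.

Let $A(t)=\prod_{j=0}^{d-1}(t+e^{-j/\sqrt d})$. Newman [19] proved that, for $d\ge4$ and $|t|\le1$,
$$\Big|\,|t|-t\,\frac{A(t)-A(-t)}{A(t)+A(-t)}\Big|\le3e^{-\sqrt d}.$$
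The denominator is an even polynomial with nonnegative coefficients, so it is at least $2A(0)\ge e^{-d^{3/2}}$. Rescale to $[-3N,3N]$, take $d=C\log^2N$, and apply the identity $\max(s,t)=(s+t+|s-t|)/2$ at most $K-1$ times. After adding $1/2$, this gives a tame quotient $\mu$ with
$$0\le\mu(z)-\max_{i:\,b_i\ne0}z_i\le1.$$

Next let $T_d(s)=\sum_{j\le d}s^j/j!$. For $0\le s\le d/10$,
$$0\le 1/T_d(s)-e^{-s}\le s^{d+1}/(d+1)!\le e^{-d}.$$
For larger $s$, both $1/T_d(s)$ and $e^{-s}$ lie between $0$ and $1/T_d(d/10)\le2e^{-d/10}$. So they differ by at most $2e^{-d/10}$ for all $s\ge0$.

Finally,
$$G_b=\frac{\sum_i b_ie^{-(\mu-z_i)}}{\sum_i|b_i|e^{-(\mu-z_i)}},$$
where the sums are over the support of $b$, and the denominator is at least a positive constant. Replacing each exponential by $1/T_d(\mu-z_i)$, with $d=C\log(2/\eta)$, gives the required tame quotient. □
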